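# A short proof that studentized analysis of variance is conservative under complete randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a completely randomized experiment with $J$ treatments, the studentized statistic $X^2$ of Ding & Dasgupta (2018) is asymptotically $\chi^2_{J-1}$ under Fisher's null hypothesis, and is asymptotically dominated by $\chi^2_{J-1}$ under Neyman's. Existing proofs rest on a multivariate central limit theorem for finite populations. A short proof is given that needs only a one-line inequality for random subsets and the classical central limit theorem for independent vectors. It also allows one treatment to have vanishing variance, and yields the validity of the randomization test without a fourth-moment condition.

*Some key words:* Coupling; Finite population; Fisher randomization test; Weak null hypothesis.

## 1. Introduction

A randomization test is exact under Fisher's hypothesis that the treatments affect no unit. Under Neyman's (1923) weaker hypothesis that the average effects vanish, its level depends on the statistic. Ding & Dasgupta (2018) showed that the $F$ statistic can then reject too often, and recommended the weighted statistic $X^2$ of James (1951) and Welch (1951). Their main result, Theorem 3 in that paper, gives $X^2$ a $\chi^2_{J-1}$ limit under Fisher's hypothesis and a stochastically no larger limit under Neyman's.

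Their proof computes the covariances of the group means under complete randomization. It takes asymptotic normality and consistency of the sample variances from Li & Ding (2017), and then bounds the eigenvalues of a quadratic form by Schur's theorem on element-wise products. The simplest earlier argument that we know is that of Wu & Ding (2021, Theorem 1); see also Li & Ding (2017, Proposition 3). It avoids Schur's theorem by writing the covariance matrix as a diagonal matrix minus a positive semidefinite one, but needs all the other inputs. Most of the work lies in the finite population central limit theorem, which Li & Ding derive from Fraser's (1956) vector form of the Wald–Wolfowitz–Hoeffding theorem.

We give a proof that assumes none of these results. Assign the units independently, and then move a few of them to correct the group sizes. The correction is negligible, so $X^2$ is essentially the squared length of a sum of independent vectors, one for each unit. Studentization makes their second moments add up to the identity matrix. Neyman's hypothesis says that their means add up to zero, and Fisher's says that each mean is zero. Both halves of the theorem follow because a variance is at most a second moment, with equality when the mean is zero.

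The coupling is a multi-group version of Hájek's (1960) device for simple random sampling, and we do not claim the idea. Lu, Yang & Wang (2023) use it for two treatments. Liu, Ren & Yang (2024) use a related reduction to independent sums, due to Hájek (1961), to prove a central limit theorem for blocked experiments with several treatments. The second-moment bound is the familiar form of Neyman's variance bound for independently assigned units. Our contribution is to combine these ideas so that one inequality handles all the dependence created by the design, in both the means and the sample variances.

## 2. Complete randomization and the two null hypotheses

Unit $i=1,\ldots,N$ has a fixed vector $Y_i=\{Y_i(1),\ldots,Y_i(J)\}^{\mathrm T}$ of potential outcomes, where $J\ge2$. Write
$$
\bar Y(j)=\frac1N\sum_{i=1}^N Y_i(j),\qquad S^2(j)=\frac1{N-1}\sum_{i=1}^N\{Y_i(j)-\bar Y(j)\}^2 .
$$
Fix group sizes $N_j\ge2$ with sum $N$, and let $p_j=N_j/N$. The treatment groups $(A_1,\ldots,A_J)$ are drawn uniformly from the partitions of the units with $|A_j|=N_j$. For $i\in A_j$ we observe $Y_i^{\rm obs}=Y_i(j)$. Let $\bar Y^{\rm obs}(j)$ and $s^2_{\rm obs}(j)$ be the sample mean and variance in group $j$, the latter with divisor $N_j-1$.

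The two hypotheses are
$$
H_0(\text{Fisher}):\ Y_i(1)=\cdots=Y_i(J)\ \text{ for all } i,\qquad
H_0(\text{Neyman}):\ \bar Y(1)=\cdots=\bar Y(J),
$$
and the first implies the second. Limits are taken along a sequence of populations with $N\to\infty$ and $J$ fixed.

**Condition 1.** For each $j$, the proportion $p_j$ converges to a positive number, $S^2(j)$ converges to a finite number, and $\max_i\{Y_i(j)-\bar Y(j)\}^2=o(N)$. At most one of the $S^2(j)$ converges to zero.

*Remark 1.* The first sentence is the condition of Ding & Dasgupta (2018), without their requirement that the means converge. When their proof replaces $1/s^2_{\rm obs}(j)$ by $1/S^2(j)$, it tacitly takes all the limiting variances to be positive; Wu & Ding (2021) assume this explicitly. The second sentence asks for less. It cannot be relaxed to allow two zero limits for any $J$, as §S2 shows.

## 3. The $X^2$ statistic under Fisher's and Neyman's null hypotheses

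With weights $\hat Q_j=N_j/s^2_{\rm obs}(j)$, the statistic is
$$
X^2=\sum_{j=1}^J\hat Q_j\{\bar Y^{\rm obs}(j)-\bar Y_w^{\rm obs}\}^2=\min_{\mu}\sum_{j=1}^J\hat Q_j\{\bar Y^{\rm obs}(j)-\mu\}^2, \tag{1}
$$
where $\bar Y_w^{\rm obs}$ is the $\hat Q_j$-weighted average of the group means.

We use its Wald form (Wu & Ding, 2021, Proposition 6), which can be derived as follows. Let $\hat Y$ be the vector of group means, let $\hat D={\rm diag}\{s^2_{\rm obs}(j)/p_j\}$, and let $C$ be any $(J-1)\times J$ matrix of rank $J-1$ with $C1_J=0$. By (1), $X^2/N$ is the squared distance from $\hat D^{-1/2}\hat Y$ to the line spanned by $\hat D^{-1/2}1_J$. The rows of $C\hat D^{1/2}$ form a basis of the orthogonal complement of that line, so
$$
X^2=N(C\hat Y)^{\mathrm T}(C\hat DC^{\mathrm T})^{-1}C\hat Y. \tag{2}
$$
Formula (2) extends $X^2$ continuously to samples with one zero variance. If two or more sample variances vanish, set $X^2=0$.

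**Theorem 1.** *Assume Condition 1. If $H_0(\text{Fisher})$ holds, then $X^2\to\chi^2_{J-1}$ in distribution. If $H_0(\text{Neyman})$ holds, then*
$$
\limsup_{N\to\infty}{\rm pr}(X^2\ge a)\le{\rm pr}(\chi^2_{J-1}\ge a)\qquad(a>0). \tag{3}
$$
*If, in addition, the finite population covariances of the potential outcomes converge, then $X^2$ converges in distribution and the upper limit in (3) is a limit.*

*Remark 2.* This is Theorem 3 of Ding & Dasgupta (2018). They write a limit in (3), convergence of the covariances being a hypothesis of the central limit theorem that they invoke. The inequality itself does not need that hypothesis.

The complete proof is in §S1.

## 4. The randomization test under Neyman's null hypothesis

Hold the observed outcomes fixed, draw a new partition, and let $G_N(a)$ be the probability that the recomputed statistic is at least $a$. The $p$-value of the Fisher randomization test is $G_N(X^2)$. Under $H_0(\text{Neyman})$ the function $G_N$ is random, so the level of the test needs a further argument. A second application of Theorem 1 supplies it.

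**Corollary 1.** *Under Condition 1 and $H_0(\text{Neyman})$, $G_N(a)\to{\rm pr}(\chi^2_{J-1}\ge a)$ in probability for each $a>0$, and*
$$
\limsup_{N\to\infty}{\rm pr}\{G_N(X^2)\le\alpha\}\le\alpha\qquad(0<\alpha<1).
$$

Wu & Ding (2021, Theorem 1) obtain almost sure convergence of $G_N$ under bounded fourth moments. Convergence in probability is enough to control the level, and needs no such bound.

## 5. Discussion

If the finite population central limit theorem, its covariance formula and the consistency of the sample variances are all granted, the deduction of Wu & Ding (2021) is already brief. The saving here is that none of them has to be granted. Two short applications of Lemma S1 reduce the problem to independent assignment, where the covariance is read from one unit at a time. The covariance between two completely randomized groups is never computed. Working in $J-1$ dimensions from the start also removes the eigenvalue and rank arguments.

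Under Neyman's hypothesis the proof uses only that $C$ annihilates the vector of population means and that $C\hat DC^{\mathrm T}$ has a nonsingular limit. It therefore applies unchanged to the Wald statistic for any $r$ contrasts with these properties, with $\chi^2_r$ in place of $\chi^2_{J-1}$.

# Supplementary Materials

## S1. Proofs

Two lemmas are used. The first is a standard fact about sampling without replacement. The second is the Lindeberg–Feller theorem for uniformly small summands (van der Vaart, 1998, Proposition 2.27).

**Lemma S1.** *Let $A$ be a random subset of $\{1,\ldots,N\}$ whose distribution is unchanged by relabelling the units. If the constants $x_1,\ldots,x_N$ sum to zero, then*
$$
E\Big\{\Big(\sum_{i\in A}x_i\Big)^2\Big\}\le\frac{E|A|}{N}\sum_{i=1}^Nx_i^2 .
$$

*Proof of Lemma S1.* Since $\sum_{i\ne k}x_ix_k=-\sum_ix_i^2$, the left side equals $\{{\rm pr}(1\in A)-{\rm pr}(1\in A,\,2\in A)\}\sum_ix_i^2$, and ${\rm pr}(1\in A)=E|A|/N$. $\square$

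**Lemma S2.** *For each $N$, let $\xi_1,\ldots,\xi_N$ be independent random vectors of a fixed dimension with $\|\xi_i\|\le\epsilon_N$, where the constants $\epsilon_N$ tend to zero. If $\sum_iE(\xi_i)=0$ and $\sum_i{\rm cov}(\xi_i)\to\Sigma$, then $\sum_i\xi_i\to\mathcal N(0,\Sigma)$ in distribution. The matrix $\Sigma$ may be singular.*

*Proof of Theorem 1.* Assume $H_0(\text{Neyman})$ throughout. Let $d_j=\lim S^2(j)/p_j$ and $D={\rm diag}(d_j)$. A nonzero contrast has at least two nonzero entries, and at most one $d_j$ is zero, so $CDC^{\mathrm T}$ is positive definite. Replacing $C$ by $(CDC^{\mathrm T})^{-1/2}C$, we may suppose that $CDC^{\mathrm T}=I$, with $C$ not depending on $N$. Put
$$
z_{ij}=\frac{N^{1/2}}{N_j}\{Y_i(j)-\bar Y(j)\},\qquad V_j=\sum_{i\in A_j}z_{ij}=N^{1/2}\{\bar Y^{\rm obs}(j)-\bar Y(j)\}.
$$
Then $N^{1/2}C\hat Y=CV$, where $V=(V_1,\ldots,V_J)^{\mathrm T}$. By Condition 1,
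$$
\sum_iz_{ij}=0,\qquad p_j\sum_iz_{ij}^2\to d_j,\qquad\max_{i,j}|z_{ij}|\to0. \tag{S1}
$$

First, we treat the sample variances. We have
$$
\frac{s^2_{\rm obs}(j)}{p_j}=\frac{N_j}{N_j-1}\Big(\sum_{i\in A_j}z_{ij}^2-\frac{V_j^2}{N_j}\Big).
$$
The sum has mean $p_j\sum_iz_{ij}^2\to d_j$. By Lemma S1, applied to the $z_{ij}^2$ minus their average over $i$, its variance is at most $p_j\sum_iz_{ij}^4$, which tends to zero by (S1). The lemma also gives $E(V_j^2)=O(1)$. Hence $\hat D\to D$ in probability, and (2) becomes
$$
X^2=(CV)^{\mathrm T}\{I+o_p(1)\}CV. \tag{S2}
$$

Second, we pass to independent assignment. Form groups $A_1',\ldots,A_J'$ by sending each unit independently to group $j$ with probability $p_j$. From each group with more than $N_j$ members, remove the surplus uniformly at random. Distribute the removed units uniformly at random over the vacancies in the other groups. This rule ignores the labels of the units, so all partitions with sizes $N_1,\ldots,N_J$ are equally likely, and we may take the result to be $(A_1,\ldots,A_J)$.

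Let $V_j'=\sum_{i\in A_j'}z_{ij}$, and let $B_j$ be the set of units that entered or left group $j$. No group both gains and loses units, so $V_j-V_j'=\pm\sum_{i\in B_j}z_{ij}$ and $|B_j|=\big||A_j'|-N_j\big|$. Because $|A_j'|$ is binomial with mean $N_j$ and variance at most $N$, we have $E|B_j|\le N^{1/2}$. The distribution of $B_j$ is unchanged by relabelling, so Lemma S1 gives
$$
E\{(V_j-V_j')^2\}\le N^{-1/2}\sum_iz_{ij}^2\to0. \tag{S3}
$$

Third, we compute two moments. Let $c_j$ be the $j$th column of $C$, and set $\xi_i=z_{ij}c_j$ when $i\in A_j'$. Then $CV'=\sum_i\xi_i$, and the $\xi_i$ are independent and, by (S1), uniformly small. Moreover,
$$
E(\xi_i)=\sum_jp_jz_{ij}c_j=N^{-1/2}CY_i,\qquad
\sum_iE(\xi_i\xi_i^{\mathrm T})=\sum_j\Big(p_j\sum_iz_{ij}^2\Big)c_jc_j^{\mathrm T}\to CDC^{\mathrm T}=I .
$$
Thus $\sum_iE(\xi_i)=0$, and
$$
\Sigma_N=\sum_i{\rm cov}(\xi_i)=I-\frac1N\sum_i(CY_i)(CY_i)^{\mathrm T}+o(1). \tag{S4}
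$$

Finally, we take limits. Along any subsequence on which $\Sigma_N$ converges, (S4) shows that its limit $\Sigma$ makes $I-\Sigma$ positive semidefinite. Along that subsequence, Lemma S2, (S3) and (S2) give, with $\eta\sim\mathcal N_{J-1}(0,I)$,
$$
X^2\to\eta^{\mathrm T}\Sigma\eta\ \text{ in distribution},\qquad\eta^{\mathrm T}\Sigma\eta\le\eta^{\mathrm T}\eta\sim\chi^2_{J-1}. \tag{S5}
$$
Under $H_0(\text{Fisher})$ every $CY_i$ is zero, so $\Sigma_N\to I$ and $X^2\to\chi^2_{J-1}$. In general the $\Sigma_N$ are positive semidefinite with bounded trace, so we can choose a subsequence that attains the upper limit in (3) and on which $\Sigma_N$ converges. The limit in (S5) has no atom at $a>0$, and (3) follows. If the population covariances converge, then so does $\Sigma_N$, and no subsequence is needed. $\square$

*Proof of Corollary 1.* Subtracting a constant from all outcomes changes neither $X^2$ nor $G_N$, so let every $\bar Y(j)$ be zero. By the first step above, $\bar Y^{\rm obs}(j)\to0$ and $s^2_{\rm obs}(j)-S^2(j)\to0$ in probability. Splitting the total sum of squares into its within-group and between-group parts shows that the variance $s^2_{\rm obs}$ of all $N$ observed outcomes converges in probability to $\lim\sum_jp_jS^2(j)>0$. Their largest squared deviation from their mean is at most $4\max_{i,j}Y_i(j)^2=o(N)$.

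Place the experiments on one probability space. Every subsequence has a further subsequence along which $s^2_{\rm obs}$ converges almost surely. Along it, the populations in which all potential outcomes of unit $i$ equal $Y_i^{\rm obs}$ almost surely satisfy Condition 1 and $H_0(\text{Fisher})$, so Theorem 1 gives $G_N(a)\to{\rm pr}(\chi^2_{J-1}\ge a)$. This proves convergence in probability along the full sequence.

Now take $a>0$ with ${\rm pr}(\chi^2_{J-1}\ge a)>\alpha$. Since $G_N$ is nonincreasing,
$$
{\rm pr}\{G_N(X^2)\le\alpha\}\le{\rm pr}(X^2\ge a)+{\rm pr}\{G_N(a)\le\alpha\}.
$$
The last term tends to zero. Apply (3), and let $a$ increase to the $1-\alpha$ quantile of $\chi^2_{J-1}$. $\square$

## S2. Examples with two vanishing variances

Both examples satisfy the first sentence of Condition 1 but not the second. Let $y_1=1$ and $y_i=i/N^3$ for $i\ge2$. These numbers have mean $\bar y=N^{-1}+O(N^{-2})$ and variance $O(N^{-1})$.

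*Example S1.* Let $J=2$, $N_1=N_2=n$ and $Y_i(1)=Y_i(2)=y_i$, so that $H_0(\text{Fisher})$ holds. In the group containing unit 1, the sample mean and variance are both $n^{-1}\{1+o(1)\}$. In the other group they are $O(N^{-2})$ and $O(N^{-4})$. Hence, uniformly over assignments,
$$
X^2=\frac{\{\bar Y^{\rm obs}(1)-\bar Y^{\rm obs}(2)\}^2}{s^2_{\rm obs}(1)/N_1+s^2_{\rm obs}(2)/N_2}\to1. \tag{S6}
$$
Both the $\chi^2_1$ limit and (3), with $a=1/2$, fail.

*Example S2.* Let $J\ge3$ and $Y_i(1)=-Y_i(2)=y_i-\bar y$. Give the other treatments bounded outcomes with mean zero and positive limiting variances, so that $H_0(\text{Neyman})$ holds. Unit 1 lies outside $A_1\cup A_2$ with probability $1-p_1-p_2$, which has a positive limit. On that event the ratio in (S6) has numerator $4N^{-2}\{1+o(1)\}$ and denominator $O(N^{-5})$, so it tends to infinity. With probability tending to one all sample variances are positive, and dropping the terms with $j\ge3$ from the minimum in (1) then shows that $X^2$ is at least this ratio. Thus (3) fails for all large $a$.
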